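\documentclass{amsart}
\usepackage{amssymb,amsmath,mathrsfs,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Local solutions of matrix rank minimization]{The complexity of local solutions of matrix rank minimization with $\ell_1$ loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the entrywise $\ell_1$ approximation of a fully observed matrix under a rank constraint, a rank penalty, or the capped-$\ell_1$ relaxation of that penalty. We show that even local solutions are hard to compute in the worst case. First, under a rank-one constraint it is NP-hard to approximate any local minimizer with entrywise error less than $1/2$, even when the data take three consecutive integer values of polynomial magnitude. For the penalized models the same holds for local minimizers that improve on the zero matrix. Second, it is PLS-complete to find an $\eps$-stationary point of the rank-penalized model whose value exceeds that of a given starting point by at most $\eps$, when the data and $\eps$ are written in binary. Third, below a prescribed level the penalized models can reproduce, with matrices of rank two, exactly the stationary points and minimizers of any rational polynomial on a box. Consequently, rank-two $\ell_1$ approximation is $\exists\R$-complete, and testing its local optimality is $\forall\R$-hard.
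\end{abstract}

\keywords{low-rank approximation, robust principal component analysis, local minimizer, lifted stationary point, computational complexity}
\subjclass[2020]{15A83, 90C26, 90C60, 68Q17}

\maketitle

\section{Introduction}

Fitting a low-rank matrix to data that contain outliers is a basic task in imaging and data analysis, known as robust principal component analysis \cite{CLMW11}. For $M\in\R^{m\times n}$, let
$$f(X)=\|X-M\|_1=\sum_{i,j}|X_{ij}-M_{ij}|.$$
We consider the rank-penalized problem
\begin{equation}\label{l0}
\min\ \F_0(X):=f(X)+\lambda\rank(X),\qquad \lambda>0,
\end{equation}
its capped-$\ell_1$ relaxation
\begin{equation}\label{lc}
\min\ \F(X):=f(X)+\lambda\sum_i\min\{1,\sigma_i(X)/\nu\},\qquad 0<\nu<\lambda/\sqrt{mn},
\end{equation}
and the rank-constrained problem
\begin{equation}\label{lr}
\min\ \{f(X):\ \rank(X)\le r\}.
\end{equation}
The $\ell_1$ losses of matrix completion and matrix sensing include $f$ as a special case, so our lower bounds also apply to them.

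The relaxation \eqref{lc} has its origin in sparse regression. There, Bian and Chen \cite{BC20} proved that the lifted stationary points of the relaxation are local minimizers of the cardinality-penalized problem, and they computed them by a smoothing proximal gradient (SPG) algorithm. Yu and Zhang \cite{YZ21} asked whether this approach extends to matrices. They showed that \eqref{l0} and \eqref{lc} share their global minimizers, and they proposed an SPG algorithm that seeks a lifted stationary point of \eqref{lc}. The asymptotic convergence of related smoothing methods is studied in \cite{Tao26,XLP26,ZY22}.

Such methods give up global optimality in the expectation that a local solution is cheap. For vectors this is correct. Given $x^0$, one linear program on the support of $x^0$ produces a local minimizer of $\|Ax-b\|_1+\lambda\|x\|_0$ that is no worse than $x^0$. We ask whether any algorithm can do the same for matrices.

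Gillis and Vavasis \cite{GV18} proved that solving \eqref{lr} globally is NP-hard for $r=1$. This leaves the local question open, and the local structure is favorable for special data \cite{GLM26,JL22}. For general quadratic programs, it is hard to test local optimality \cite{MK87}, to find a local minimizer \cite{AZ22}, and to find a KKT point \cite{FGHS24}. For general smooth functions, finding an approximate stationary point is PLS-complete \cite{HZ23}. In those results the reduction may choose the objective function. Here it may choose only the data, and it must control every local solution that an algorithm could return.

We prove three results.
\begin{enumerate}
\item It is NP-hard to approximate \emph{any} local minimizer of \eqref{lr} with $r=1$ to entrywise error less than $1/2$. This holds for $n\times n$ data with entries $K-1,K,K+1$, where $K=O(n^2)$ is an integer (Theorem \ref{th:np}). The zero matrix is always a local minimizer of \eqref{l0} and \eqref{lc}. For these models the result covers all local minimizers that are better than zero.
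\item Descending from a given matrix to an $\eps$-stationary point of \eqref{l0} is PLS-complete when the data and $\eps$ are written in binary. Hardness holds for starting points of rank one, and also for approximating a lifted stationary point of \eqref{lc} that is no worse than the start (Theorem \ref{th:pls}). The main step is a PLS-hardness result for KKT points of box-constrained quadratic programs below a given level.
\item For every rational polynomial on a box, there is an instance of \eqref{l0} and \eqref{lc} whose stationary points and minimizers below a prescribed level have rank two and correspond exactly to those of the polynomial (Theorem \ref{th:univ}). Hence \eqref{lr} with $r=2$ is $\exists\R$-complete, and testing its local optimality is $\forall\R$-hard.
\end{enumerate}
These are worst-case statements. They do not conflict with recovery guarantees for random data, or with methods that reach $\eps$-stationarity in time polynomial in $1/\eps$ and the magnitude of the data.

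The three proofs share one mechanism. We take $M$ close to a matrix of rank $r$. To first order, \eqref{lr} is then a linear program on a tangent space, and we arrange that its solution set is a box. The curvature of the set of low-rank matrices induces a nonconvex objective on this box, and the signs of the residuals let us prescribe that objective.

\textbf{Notations.} We write $[d]=\{1,\dots,d\}$, $\one$ for the all-ones vector, $e_i$ for the coordinate vectors, and $\|\cdot\|_\infty$ for the largest absolute entry. The singular values of $X$ form the vector $\sigma(X)$, and $\mathscr D(g)$ is a rectangular diagonal matrix with diagonal $g$. The symbol $O(\cdot)$ hides absolute constants only. A point $t\in[0,1]^d$ is a \emph{$\theta$-KKT point} of $h$ if $\langle\nabla h(t),t'-t\rangle\ge-\theta$ for all $t'\in[0,1]^d$, and a \emph{KKT point} if this holds with $\theta=0$.

All inputs are rational and written in binary. PLS is the class of local search problems in which an initial solution, the cost, and an improving neighbor can be computed in polynomial time \cite{JPY88}. The class $\exists\R\supseteq\mathrm{NP}$ consists of the problems reducible in polynomial time to the real solvability of polynomial systems, and $\forall\R$ consists of their complements. A search task is NP-hard or $\exists\R$-hard if one call to it decides a complete problem of that class in polynomial time. Statements about \eqref{lc} hold for every $\nu$ in the indicated range.

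\section{Stationary points and an exact embedding}

This section relates the local solutions of the three models. It then gives conditions under which \eqref{lr} reduces exactly to a smooth problem on a box.

\subsection{Local solutions of \eqref{l0}--\eqref{lr}}

The tangent space at $X$ to the matrices of the same rank consists of the matrices $AX+XB$. This leads to a stationarity measure that can be computed by linear programming.

\begin{defi}
Let
$$\chi(X)=f(X)-\min\{f(X+AX+XB):\ \|A\|_\infty\le1,\ \|B\|_\infty\le1\}.$$
We call $X$ $\eps$-stationary if $\chi(X)\le\eps$, and stationary if $\chi(X)=0$.
\end{defi}

By convexity, $X$ is stationary if and only if
\begin{equation}\label{eq:normal}
GX^T=0\quad\text{and}\quad X^TG=0\quad\text{for some }G\in\partial f(X).
\end{equation}
If $(A,B)$ attains the minimum in the definition, then for $0\le s\le1$,
\begin{equation}\label{eq:step}
f\big((I+sA)X(I+sB)\big)\le f(X)-s\chi(X)+s^2mn\|X\|_1 .
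\end{equation}
This step does not increase the rank, so every local minimizer of \eqref{lr} is stationary.

In the terminology of \cite[Definition 2.1]{YZ21}, $X$ is a \emph{lifted stationary point} of \eqref{lc} if there are $G\in\partial f(X)$ and a singular value decomposition $X=P\mathscr D(\sigma(X))R^T$ with $P^TGR=-(\lambda/\nu)\mathscr D(g)$. Here $g_i=0$ if $\sigma_i>\nu$, $g_i\in\{0,1\}$ if $\sigma_i=\nu$, $g_i=1$ if $0<\sigma_i<\nu$, and $|g_i|\le1$ if $\sigma_i=0$. The next proposition adds converses to results in \cite[Section 2]{YZ21}.

\begin{prop}\label{pro:link}
Let $X$ have rank $r$.
\begin{itemize}
\item[(i)] $X$ is a lifted stationary point of \eqref{lc} if and only if it is stationary and has no singular value in $(0,\nu)$. In this case $\F(X)=\F_0(X)$.
\item[(ii)] $X$ is a local minimizer of \eqref{l0} if and only if it is a local minimizer of \eqref{lr}.
\item[(iii)] $X$ is a local minimizer of \eqref{lc} if and only if it is a local minimizer of \eqref{l0} and has no singular value in $(0,\nu]$.
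\end{itemize}
\end{prop}
\begin{proof}
(i) Every $G\in\partial f(X)$ has $\|G\|_F\le\sqrt{mn}<\lambda/\nu$, so $|g_i|<1$. Thus a lifted stationary point has no singular value in $(0,\nu)$, and $g_i=0$ whenever $\sigma_i>0$. This gives \eqref{eq:normal}. Conversely, \eqref{eq:normal} implies that some singular value decomposition of $X$ also diagonalizes $G$, with zeros in the positions where $\sigma_i>0$.

(ii) Matrices near $X$ have rank at least $r$. A larger rank costs at least $\lambda$, while $f$ is continuous.

(iii) Lowering a singular value in $(0,\nu]$ by $s$ lowers the penalty by $\lambda s/\nu$ and raises $f$ by at most $\sqrt{mn}\,s$. Hence a local minimizer has no such singular value. If $X$ has none, then $\F=\F_0$ on the matrices of rank $r$ near $X$. By the same estimate, truncating the singular value decomposition of any nearby matrix to rank $r$ does not increase $\F$. The claim follows from (ii).
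\end{proof}

\subsection{Reduction to a problem on a box}\label{sub:embed}

Let $r\in\{1,2\}$. Let $L$ be a matrix of rank $r$ with $\|L\|_\infty\le8$ whose leading $r\times r$ block is the identity. For $0<\delta\le1/8$ and $E\in\{-1,0,1\}^{m\times n}$, put
\begin{gather*}
\N=\{X:\ \rank(X)\le r,\ \|X-L\|_\infty<\delta\},\\
\Pi(X)=\sum_{i,j}\big(|X_{ij}-M_{ij}|-E_{ij}(X_{ij}-M_{ij})\big)=f(X)-\langle E,X-M\rangle .
\end{gather*}
Each term of $\Pi$ is nonnegative. It penalizes the violation of $X_{ij}\ge M_{ij}$, $X_{ij}=M_{ij}$ or $X_{ij}\le M_{ij}$, according as $E_{ij}=1$, $0$ or $-1$.

Let $\Psi:[0,1]^d\to\N$ be smooth, and let $\tau:\N\to[0,1]^d$ be Lipschitz with $\tau(\Psi(t))=t$. We use the following assumptions, where $\Lambda\ge1$.
\begin{itemize}
\item (A1) $EL^T=0$ and $L^TE=0$;
\item (A2) $\Pi(\Psi(t))=0$ for all $t\in[0,1]^d$;
\item (A3) $\|X-\Psi(\tau(X))\|_\infty\le\Lambda\,\Pi(X)$ for all $X\in\N$.
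\end{itemize}
Write $h(t)=f(\Psi(t))$. By (A2), $h(t)=\langle E,\Psi(t)-M\rangle$. The next lemma uses the principle that sharp growth and weak convexity exclude nearby stationary points; see \cite{DDMP18}.

\begin{lemma}\label{lem:embed}
There are absolute constants $c_*\in(0,1/8]$ and $\gamma\ge1$ such that the following holds under (A1)--(A3) whenever $\delta\le c_*/(mn\Lambda)$.
\begin{itemize}
\item[(i)] If $X\in\N$ and $t=\tau(X)$, then $h(t)\le f(X)$ and
$$h(t')\ge h(t)-\chi(X)-2\gamma mn\|\Psi(t')-\Psi(t)\|_\infty^2\qquad\forall\,t'\in[0,1]^d.$$
\item[(ii)] The stationary points in $\N$ are exactly the images under $\Psi$ of the KKT points of $h$. The local minimizers of \eqref{lr} in $\N$ are exactly the images of the local minimizers of $h$ on $[0,1]^d$.
\end{itemize}
\end{lemma}
\begin{proof}
For $X\in\N$, the leading $r\times r$ block $X_\circ$ is invertible. Thus $X=UV^T$, where $V^T$ consists of the first $r$ rows of $X$, and $U$ is the matrix of the first $r$ columns multiplied by $X_\circ^{-1}$. Both factors are $O(1)$-Lipschitz functions of $X$ in the norm $\|\cdot\|_\infty$. We claim that, for an absolute $\gamma\ge1$ and all $X,Y\in\N$,
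\begin{align}
|\langle E,X-Y\rangle|&\le\gamma mn\delta\|X-Y\|_\infty,\label{eq:flat}\\
f(Y)&\ge f(X)-\chi(X)-\gamma mn\|X-Y\|_\infty^2.\label{eq:weak}
\end{align}
Let $U_0,V_0$ be the factors of $L$. By (A1), $EV_0=0$ and $U_0^TE=0$. Hence $\langle E,X\rangle=\langle E,(U-U_0)(V-V_0)^T\rangle$, which gives \eqref{eq:flat}. Next, if the factors of $Y$ are $U+U'$ and $V+V'$, then
$$Y=X+AX+XB+U'V'^T,\qquad A=\begin{pmatrix}U'&0\end{pmatrix},\quad B=\begin{pmatrix}X_\circ^{-1}V'^T\\0\end{pmatrix}.$$
The entries of $A$ and $B$ are $O(\delta)$, so they lie in $[-1,1]$ when $c_*$ is small. This gives \eqref{eq:weak}. We also require $c_*\le1/(8\gamma)$.

(i) Put $e=\|X-\Psi(t)\|_\infty\le2\delta$. By (A2), (A3) and \eqref{eq:flat},
\begin{equation}\label{eq:sharp}
f(X)-h(t)=\Pi(X)+\langle E,X-\Psi(t)\rangle\ge\frac{e}{2\Lambda}\ge2\gamma mn\,e^2 .
\end{equation}
Now apply \eqref{eq:weak} with $Y=\Psi(t')$ and use $\|X-Y\|_\infty^2\le2e^2+2\|\Psi(t')-\Psi(t)\|_\infty^2$.

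(ii) Suppose $\chi(X)=0$. Then \eqref{eq:weak} with $Y=\Psi(t)$ gives $f(X)-h(t)\le\gamma mne^2$. By \eqref{eq:sharp}, $X=\Psi(t)$, and by (i), $t$ is a KKT point.

Conversely, let $t$ be a KKT point and $X=\Psi(t)$. As $Y\to X$ in $\N$, we have $f(Y)\ge h(\tau(Y))\ge f(X)-o(\|Y-X\|_\infty)$. Comparison with \eqref{eq:step} shows that $\chi(X)=0$.

A local minimizer in $\N$ is stationary, so it equals some $\Psi(t)$, and $t$ is then a local minimizer of $h$. The converse follows from $f\ge h\circ\tau$ and the continuity of $\tau$.
\end{proof}

\section{Local minimizers of rank one}\label{sec:one}

In this section $r=1$ and $m=n$. From a symmetric $d\times d$ matrix $Q\ne0$ we build an instance of \eqref{lr} whose local minimizers correspond exactly to those of
\begin{equation}\label{eq:qeta}
q_\eta(t)=\sum_{a,b=1}^dQ_{ab}\,\frac{t_at_b}{1+\eta t_b},\qquad t\in[0,1]^d,
\end{equation}
where $\eta>0$ is small. We assume that either $Q$ is an integer matrix or $\|Q\|_\infty\le1$.

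\subsection{Construction of the data matrix}\label{sub:one}

We first choose an even number $\ell\ge4$, matrices $\Sigma^{ab}\in\{\pm1\}^{\ell\times\ell}$ for $a,b\in[d]$, and weights $w_{a,p}\in[1,2]$ for $p\in[\ell]$, with $w_{a,1}=1$. In each $\Sigma^{ab}$, the first two rows will be opposite, the first two columns will be opposite, and
\begin{equation}\label{eq:sum}
\sum_{p,p'}w_{a,p}\Sigma^{ab}_{pp'}=2Q_{ab}.
\end{equation}
Start from $\Sigma^{ab}_{pp'}=(-1)^{p+p'}$, for which the sum is zero. Reversing a sign in row $p$ changes the sum by $\pm2w_{a,p}$. We reverse signs only outside the first two rows and columns.
\begin{itemize}
\item If $Q$ is an integer matrix, take $\ell=2\|Q\|_\infty+2$ and unit weights. Reverse $|Q_{ab}|$ suitable signs in row $3$ of $\Sigma^{ab}$.
\item Otherwise take $\ell=2d+2$, $w_{a,2b+1}=1+|Q_{ab}|$, and all other weights equal to $1$. In $\Sigma^{ab}$, reverse one suitable sign in row $2b+1$ and one opposite sign in row $2b+2$.
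\end{itemize}

The rows and columns of $M$ are indexed by the triples $i=(a,p,\iota)\in[d]\times[\ell]\times\{0,1\}$, so $n=2d\ell$. The first index is $(1,1,0)$. Put $w_i=w_{a,p}$, and give $i$ the \emph{label} $\bar\imath=a\iota\in\{0,1,\dots,d\}$. For $i=(a,p,\iota)$ and $j=(b,p',\iota')$, define
$$E_{ij}=-(-1)^{\iota+\iota'}\Sigma^{ab}_{pp'},\qquad
M_{ij}=\begin{cases}
w_i&\text{if }\bar\imath=\bar\jmath,\\
w_i&\text{if }\bar\jmath=0\text{ and }E_{ij}=1,\\
w_i(1-\eta E_{ij})&\text{otherwise.}
\end{cases}$$
Let $L=w\one^T$ and
$$\Psi(t)_{ij}=w_i\,x_{\bar\imath}/x_{\bar\jmath},\qquad x_0=1,\quad x_a=1+\eta t_a .$$
Finally, let $\tau_a(X)$ be the projection onto $[0,1]$ of $(X_{(a,1,1),(1,1,0)}-1)/\eta$.

\begin{lemma}\label{lem:one}
If $\eta\le\delta/20$, then (A1)--(A3) hold with an absolute constant $\Lambda$, and $h=2\eta^2q_\eta-\langle E,M\rangle$.
\end{lemma}
\begin{proof}
Summing over $\iota'$ and over $\iota$ gives $E\one=0$ and $w^TE=0$, which is (A1). Since $x_a\ge1$ and $1-\eta\le x_a/x_b\le1+\eta$, the map $\Psi$ takes values in $\N$ and (A2) holds. By \eqref{eq:sum},
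$$\langle E,\Psi(t)\rangle=2\sum_{a,b}Q_{ab}(x_a-1)(1-1/x_b)=2\eta^2q_\eta(t).$$

For (A3), write $X\in\N$ as $X_{ij}=w_i\alpha_i/\beta_j$ with $\beta_{(1,1,0)}=1$. All $\alpha_i$ and $\beta_j$ lie in $[1/2,2]$. Put $\Pi=\Pi(X)$. If $\bar\imath=\bar\jmath$, then
$$E_{ij}(\beta_j-\alpha_i)\le2\Pi .$$
The submatrix of $E$ on the indices with label $a\ge1$ is $-\Sigma^{aa}$. For label $0$ it is the block matrix $(-\Sigma^{ab})_{a,b}$. In both cases the first two rows are opposite, and so are the first two columns. The four leading inequalities therefore form a cycle, and the four numbers in them agree up to $O(\Pi)$. Up to the same error, every other $\alpha_i$ lies between the two leading $\beta$'s, and every other $\beta_j$ lies between the two leading $\alpha$'s.

Thus all $\alpha_i,\beta_j$ with a common label agree up to $O(\Pi)$. Those with label $0$ equal $1+O(\Pi)$. Row $i=(a,1,1)$ of $E$ has opposite signs in the columns $(1,1,0)$ and $(1,2,0)$. These two entries give $1-O(\Pi)\le\alpha_i\le1+\eta+O(\Pi)$. Hence $\alpha_i=1+\eta\tau_a(X)+O(\Pi)$, and (A3) follows.
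\end{proof}

From now on, for this construction, we take $\delta=c_*/(n^2\Lambda)$ and $\eta\le\delta/20$. Here and below, absolute constants are chosen to be rational.

\subsection{Characterization of all local minimizers}

Lemma \ref{lem:embed} concerns only the set $\N$. We now show that there are no local minimizers outside it. For data of exact rank one, the landscape was analyzed in \cite{JL22}.

\begin{lemma}\label{lem:global}
Let $w>0$ and $|M_{ij}/w_i-1|\le\eta\le1/100$ for all $i,j$. Then every local minimizer $X$ of \eqref{lr} with $r=1$ satisfies $|X_{ij}/w_i-1|\le6\eta$ for all $i,j$.
\end{lemma}
\begin{proof}
Take $G$ as in \eqref{eq:normal}. Suppose first that $G=-\one\one^T$, which includes the case $X=0$. Then $X\le M$ entrywise, and $X=ab^T$ with $\one^Ta=\one^Tb=0$. Since $M>0$, the matrix $Y=(1-s)(a+s^2\one)(b+s^2\one)^T$ satisfies $Y\le M$ for small $s>0$. Hence $f(Y)=f(X)-(1-s)s^4n^2$, a contradiction.

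Thus $X\ne0$, and $H=G+\one\one^T$ is nonnegative and nonzero. Write $X_{ij}=w_iu_iv_j$. By \eqref{eq:normal},
\begin{equation}\label{eq:balance}
Gv=0,\qquad \sum_iw_iu_iG_{ij}=0\quad\forall j.
\end{equation}
If $H_{ij}>0$, then $X_{ij}\ge M_{ij}>0$. For a nonzero row $i$ of $H$ we get
$$u_i\,\one^Tv=\sum_jH_{ij}u_iv_j>0.$$
In particular $\one^Tv\ne0$. Since $Hv=(\one^Tv)\one$, every row of $H$ is nonzero, so all $u_i$ have the same sign. We may assume $u>0$. By \eqref{eq:balance}, every column of $H$ is then nonzero, and so $v>0$.

Put $\kappa=(1+\eta)/(1-\eta)$. If $u_i>\kappa u_{i'}$, then $X_{ij}/M_{ij}>X_{i'j}/M_{i'j}$ for every $j$. Hence $G_{ij}=1$ or $G_{i'j}=-1$, and in particular $G_{ij}\ge G_{i'j}$. As $Gv=0$ and $v>0$, rows $i$ and $i'$ of $G$ are equal and have entries $\pm1$.

Suppose that $\max u>\kappa^2\min u$. Then the preceding comparison applies to the two extreme rows, and it links every other row to one of them. All rows of $G$ are therefore the same sign vector, contrary to \eqref{eq:balance}. So $\max u\le\kappa^2\min u$.

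By \eqref{eq:balance}, each column of $G$ has a nonnegative entry, at which $u_iv_j\ge1-\eta$, and a nonpositive entry, at which $u_iv_j\le1+\eta$. Consequently $\kappa^{-2}(1-\eta)\le u_iv_j\le\kappa^2(1+\eta)$ for all $i,j$, which proves the claim.
\end{proof}

Since $6\eta w_i<\delta$, Lemmas \ref{lem:embed}, \ref{lem:one} and \ref{lem:global} give the following result.

\begin{prop}\label{pro:one}
For the matrix $M$ of Subsection \ref{sub:one}, the local minimizers of \eqref{lr} with $r=1$ are exactly the matrices $\Psi(t)$, where $t$ is a local minimizer of $q_\eta$ on $[0,1]^d$.
\end{prop}

\subsection{NP-hardness}

We use the quadratic form and the half-integer threshold of Ahmadi and Zhang \cite{AZ22}. Their argument has to be made stable under the perturbation in \eqref{eq:qeta}.

\begin{theorem}\label{th:np}
Consider matrices $M\in\{K-1,K,K+1\}^{n\times n}$, where $K=O(n^2)$ is a positive integer.
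\begin{itemize}
\item[(i)] It is NP-hard to find a matrix at entrywise distance less than $1/2$ from some local minimizer of \eqref{lr} with $r=1$.
\item[(ii)] For $\lambda=\frac23\|M\|_1$, the same holds for the local minimizers of \eqref{l0}, or of \eqref{lc}, whose value is smaller than that of the zero matrix.
\item[(iii)] In each of these models, it is coNP-hard to decide whether $K\one\one^T$ is a local minimizer.
\end{itemize}
\end{theorem}
\begin{proof}
Let $A$ be the adjacency matrix of a graph on $[d]$, and let $2\le k\le d$. It is NP-hard to decide whether the graph has an independent set of size $k$. Apply the construction to the integer matrix
$$Q=(2k-1)(I+A)-2\one\one^T,\qquad\|Q\|_\infty\le2d,$$
with $\eta=1/K$ and $K=\max\{\lceil20/\delta\rceil,100d^2\}$. Then $n=O(d^2)$, $K=O(n^2)$ and $w=\one$.

On $[0,1]$, the function $g(s)=s/(1+\eta s)$ satisfies $|g(s)-s|\le\eta s$, $|g'-1|\le2\eta$ and $|g''|\le2\eta$. It follows that
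\begin{equation}\label{eq:der}
|\partial_aq_\eta(t)-2(Qt)_a|\le\frac{\|t\|_1}{10d},\qquad|\partial_a\partial_bq_\eta(t)-2Q_{ab}|\le\frac18 .
\end{equation}

\emph{Case 1. There is no independent set of size $k$.} The Motzkin--Straus theorem \cite{MS65} gives $t^T(I+A)t\ge\|t\|_1^2/(k-1)$ for $t\ge0$. Hence $t^TQt\ge\|t\|_1^2/d$. By \eqref{eq:der}, $\langle\nabla q_\eta(t),t\rangle>0$ for $t\ne0$. So $0$ is the unique local minimizer of $q_\eta$.

\emph{Case 2. There is an independent set of size $k$.} Its indicator $z$ satisfies $q_\eta(sz)=-ks^2/(1+\eta s)$, so $0$ is not a local minimizer. Suppose that $t\ne0$ is a local minimizer with $\|t\|_\infty<1$. On the support of $t$, the gradient vanishes and the Hessian is positive semidefinite.

The support contains no induced path on three vertices. Indeed, the vector $z=(1,-2,1)$ on such a path has $2z^TQz=-4(2k-1)\le-12$, and replacing $2Q$ by the Hessian changes this by at most $2$. The support therefore induces a disjoint union of cliques. Let $J$ contain one vertex from each clique. Then
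$$\Big|\sum_{a\in J}2(Qt)_a\Big|=2\,\big|2k-1-2|J|\big|\,\|t\|_1\ge2\|t\|_1 .$$
By \eqref{eq:der}, the left side is at most $\|t\|_1/10$, a contradiction. Hence every local minimizer has $\|t\|_\infty=1$.

Now multiply $M$ by $K$ and apply Proposition \ref{pro:one}. In Case 1, the unique local minimizer is $K\one\one^T$. In Case 2, every local minimizer has an entry equal to $K+1$. This proves (i), and (iii) for \eqref{lr}.

For the stated $\lambda$, the inequality $\F_0(X)<\F_0(0)=\|M\|_1$ forces $\rank(X)=1$. It is satisfied by $K\one\one^T$, so local minimizers as in (ii) exist. Moreover $\sigma_1(K\one\one^T)=Kn>\lambda/n>\nu$. The remaining claims follow from Proposition \ref{pro:link}.
\end{proof}

\begin{remark}
Part (i) also holds for the products $uv^T$ at local minimizers of the factorized objective $\|uv^T-M\|_1$. The map $(u,v)\mapsto uv^T$ is open onto the rank-one matrices wherever $uv^T\ne0$. Near a pair with $uv^T=0$, the objective equals $\|M\|_1-(\one^Tu)(\one^Tv)$, which has no local minimizer.
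\end{remark}

\section{The complexity of descent to a stationary point}

A descent method usually promises less than a local minimizer. It aims at a stationary point that is no worse than its starting point. This section determines the complexity of that task.

\begin{defi}
The problem \textsc{Descent} is the following. Given $M$, $X^0$, $\lambda>0$ and $\eps>0$, find a rational $\eps$-stationary matrix $X$ with $\F_0(X)\le\F_0(X^0)+\eps$.
\end{defi}

\subsection{Quadratic programs below a given level}

A cut of a weighted graph is \emph{locally maximal} if moving a single vertex to the other side does not increase its weight. Finding such a cut is PLS-complete for graphs of maximum degree five with integer weights \cite{ET11}. The usual quadratic extension of the cut weight does not give a reduction to KKT points, because its saddle points need not reveal a solution. We avoid saddle points by confining the sublevel set to a neighborhood of a forest.

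Let $C$ and $\omega$ be multilinear polynomials of degree at most two with integer coefficients. Assume $C\ge0$ on $\{0,1\}^d$, and put $Z=\{v\in\{0,1\}^d:C(v)=0\}$. Two points of $Z$ are \emph{neighbors} if they differ in exactly one coordinate. We call $(C,\omega)$ \emph{deterministic} if neighbors have different values of $\omega$ and each point of $Z$ has at most one neighbor with a smaller value. A point with no such neighbor is a \emph{sink}.

\begin{lemma}\label{lem:forest}
Let $(C,\omega)$ be deterministic, let $t^0\in Z$, and let $\beta\ge1$ bound $|\omega|$ on $[0,1]^d$. Put
$$q=2^{d+4}\beta\,C+\omega,\qquad \Gamma=1+\|\nabla^2q\|_1,\qquad\theta=\frac1{8\Gamma}.$$
If $t$ is a $\theta$-KKT point of $q$ with $q(t)\le q(t^0)+1$, then every nearest point to $t$ in $\{0,1\}^d$ is a sink.
\end{lemma}
\begin{proof}
After reflecting coordinates, we may assume that the nearest point is $0$, so that all $t_a\le1/2$. The bound on $q(t)$ gives $C(t)\le3\cdot2^{-d-4}$. By multilinearity, $C(t)$ is the mean of $C$ under the product distribution on $\{0,1\}^d$ with mean $t$. This distribution gives mass at least $2^{-d}$ to $0$. Hence $C(0)<1$, that is, $0\in Z$. The $\theta$-KKT condition gives
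\begin{equation}\label{eq:kkt}
t_b\,\partial_bq(t)\le\theta,\qquad(1-t_b)\,\partial_bq(t)\ge-\theta\qquad\forall\,b\in[d].
\end{equation}

Suppose $e_b\notin Z$. Setting $t_b=1$ makes $C$ at least $2^{-d}$, and setting $t_b=0$ makes it at most $2C(t)$. Therefore $\partial_bq(t)\ge16\beta-6\beta-2\beta\ge1$, and $t_b\le\theta$.

If $e_a,e_b\in Z$ and $a\ne b$, then $e_a+e_b\notin Z$. Otherwise the highest corner of this square would have two lower neighbors. Thus $\partial_a\partial_bC\ge1$. Since $|\partial_a\partial_b\omega|\le4\beta$, we obtain $\partial_a\partial_bq\ge0$. Consequently, if $e_b\in Z$ and $\omega(e_b)>\omega(0)$, then $\partial_bq(t)\ge1-\Gamma\theta\ge1/2$, and $t_b\le2\theta$.

Suppose that $0$ has a lower neighbor $e_a$. It is the only one, so $t_b\le2\theta$ for all $b\ne a$. Then $\partial_aq(t)\le-1+2\Gamma\theta=-3/4$. This contradicts the second inequality in \eqref{eq:kkt}.
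\end{proof}

\begin{lemma}\label{lem:machine}
From a graph of maximum degree five with integer weights, one can compute in polynomial time a deterministic pair $(C,\omega)$ and a point $t^0\in Z$ such that every sink encodes a locally maximal cut.
\end{lemma}
\begin{proof}
Let the vertex set be $[k]$, and let $\varphi(x)$ be minus the weight of the cut $x\in\{0,1\}^k$. Let $N_i$ consist of $i$ and the vertices adjacent to it. Call $i$ \emph{unstable} if flipping $x_i$ lowers $\varphi$. This depends only on $x|_{N_i}$. We simulate the rule that flips the smallest unstable vertex.

\emph{Variables.} Introduce a variable $y_{i,\pi}$ for each $i\in[k]$ and $\pi\in\{0,1\}^{N_i}$. Those with first index $i$ form \emph{register} $i$, which is \emph{empty} if they all vanish. The \emph{code} $y(x)$ of a cut has $y_{i,\pi}=1$ exactly when $\pi=x|_{N_i}$. Assigning each edge to one endpoint gives an integer linear form $\hat\varphi$ with $\hat\varphi(y(x))=\varphi(x)$.

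A \emph{move} is a pair $\mu=(j,\xi)$, where $\xi$ is an assignment on $\bigcup_{i\in N_j}N_i$ under which $j$ is the smallest unstable vertex of $N_j$. There are $O(k)$ moves. The move \emph{applies} to $x$ if $x$ extends $\xi$ and $j$ is the smallest unstable vertex of $x$. Exactly one move applies to each cut that is not locally maximal, and none applies to the others.

The \emph{block} of $\mu$ consists of the registers $i\in N_j$. These are the registers that change when $x_j$ is flipped. Empty them one at a time, and then refill them one at a time with their new contents. This gives distinct block contents $z^0,\dots,z^\ell$, where $\ell=2|N_j|\le12$, and they depend only on $\mu$. The contents $z^{s-1}$ and $z^s$ differ in one variable, which we call $y^{\mu,s}$. We introduce further variables $T_{\mu,1},\dots,T_{\mu,\ell}$, called \emph{tokens}.

\emph{Constraints.} We impose the following rules.
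\begin{itemize}
\item[(R1)] Two register variables whose patterns disagree at a vertex are not both $1$.
\item[(R2)] Two tokens are not both $1$, unless they are $T_{\mu,s}$ and $T_{\mu,s+1}$ for some $\mu,s$.
\item[(R3)] If $T_{\mu,s}=1$ with $\mu=(j,\xi)$, then the block of $\mu$ holds $z^{s-1}$ or $z^s$. Outside the block, $y_{i,\pi}=0$ if $\pi$ disagrees with $\xi$, and also if $i<j$ and $\pi$ makes $i$ unstable.
\item[(R4)] A register is empty only if it lies in the block of a move with a nonzero token.
\end{itemize}
Rules (R1)--(R3) are lists of conditions on two variables, since the first part of (R3) fixes all block variables but one. The number $C_1$ of violated conditions is a multilinear quadratic polynomial.

Suppose that $C_1=0$ and some token is nonzero. Then all nonzero tokens belong to one move $\mu$. The set of their indices and the block content form one of the \emph{positions}
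$$(\{1\},z^0),\ (\{1\},z^1),\ (\{1,2\},z^1),\ (\{2\},z^1),\ (\{2\},z^2),\ \dots,\ (\{\ell\},z^\ell).$$
Number them $p=1,\dots,3\ell-1$, so that $p\le35$. A polynomial of the form
$$\sum_{\mu,s}T_{\mu,s}\big(a_{\mu,s}+b_{\mu,s}y^{\mu,s}\big)+\sum_{\mu,s}c_{\mu,s}T_{\mu,s}T_{\mu,s+1}$$
vanishes when all tokens do. Its integer coefficients can be chosen to give any prescribed integer value at each position of each move. We call it a \emph{correction}.

Let $C_2$ be $k-\sum y_{i,\pi}$ plus the correction that subtracts the number of empty registers in the block. Where $C_1=0$, it counts the violations of (R4). Put $C=WC_1+C_2$, where the integer $W$ exceeds the sum of the absolute coefficients of $C_2$. Then $C\ge0$ on Boolean points, and $Z$ is defined by (R1)--(R4).

\emph{The neighbor graph.} The points of $Z$ without nonzero tokens are the codes of cuts. At a point with a nonzero token of $\mu$, the registers outside the block together with $\xi$ determine a unique cut $x$. By (R3), $\mu$ applies to $x$. Conversely, let $\mu$ apply to $x$, and let $x'$ be the flipped cut. Then every position gives a point of $Z$, because its register variables are bounded above by $y(x)$ or by $y(x')$. These points form the interior of a path from $y(x)$ to $y(x')$.

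There are no other neighbors. Changing one register variable empties or fills a register. By (R3) and (R4), this is possible only for the variable $y^{\mu,s}$, when $T_{\mu,s}$ is the only nonzero token. Passing between one and two nonzero tokens joins consecutive positions of one path. Passing between none and one requires all registers to be nonempty, so it occurs only at the first or last position.

Finally, let $\omega$ be $36\hat\varphi(y)$ plus the correction with value $36(\hat\varphi(z^0)-\hat\varphi(z))-p$ at position $p$, where $z$ is the block content. On the path from $y(x)$ to $y(x')$ we have $\omega=36\varphi(x)-p$ at position $p$. At the end of the path, $\omega=36\varphi(x')\le36\varphi(x)-36$. So $\omega$ decreases strictly along every path. The pair is deterministic, and its sinks are the codes of locally maximal cuts. Any code serves as $t^0$.
\end{proof}

\begin{prop}\label{pro:qp}
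From a graph of maximum degree five with integer weights, one can compute in polynomial time a symmetric matrix $Q\neq0$ with $\|Q\|_\infty\le1$, a point $t^0\in\{0,1\}^d$ and $\theta>0$ with the following property. A locally maximal cut is obtained by rounding any $\theta$-KKT point $t$ of $q(t)=t^TQt$ with $q(t)\le q(t^0)+\theta$.
\end{prop}
\begin{proof}
Lemmas \ref{lem:forest} and \ref{lem:machine} give this property for a polynomial $q(t)=q(0)+b^Tt+t^TQ_0t$ and some $\theta\le1$. Let $D\ge1$ bound the sum of its absolute coefficients, and consider the quadratic form
$$\tilde q(t,s)=s\,b^Tt+t^TQ_0t-(6D^2/\theta)s^2,\qquad s\in[0,1].$$
Let $(t,s)$ be a $(\theta/2)$-KKT point of $\tilde q$ with $\tilde q(t,s)\le\tilde q(t^0,1)+\theta/2$. Then $(6D^2/\theta)(1-s^2)\le3D$, so $(1-s)\|b\|_1\le\theta/2$. It follows that $t$ is a $\theta$-KKT point of $q$ with $q(t)\le q(t^0)+\theta$. It remains to divide $\tilde q$ and $\theta/2$ by the largest absolute coefficient of $\tilde q$.
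\end{proof}

Without a bound on the value, finding a KKT point of a quadratic polynomial on a box is complete for $\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{FGHS24}. The bound supplied by the starting point is what makes the problem PLS-hard.

\subsection{PLS-completeness}

\begin{theorem}\label{th:pls}
\textsc{Descent} is PLS-complete, and it remains PLS-hard when $\rank(X^0)=1$. For such $X^0$, it is also PLS-hard to find a matrix within a given entrywise distance $\eps$ of a lifted stationary point $X$ of \eqref{lc} with $\F(X)\le\F(X^0)$.
\end{theorem}
\begin{proof}
\emph{Membership.} Put $r=\rank(X^0)$, $R=\|M\|_1+f(X^0)+\eps+1$ and $s=\eps/(2mnR)$. Every matrix with $f(X)\le f(X^0)+\eps$ has $\|X\|_1\le R$. If it is rational and has rank at most $r$, Gaussian elimination with complete pivoting writes it as $UV^T$, where the factors have $r$ columns and entries bounded by $2^rR$. Round the factors to a fixed grid of polynomial bit length, fine enough to change $f$ by at most $s\eps/4$.

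As feasible solutions, take the grid pairs in this range with $f(UV^T)\le f(X^0)+\eps$, with cost $f(UV^T)$. Rounding $X^0$ gives an initial solution. If $\chi(UV^T)>\eps$, linear programming and \eqref{eq:step} give a step that lowers $f$ by at least $s\eps/2$. After rounding, this is an improving neighbor. Hence every local optimum solves \textsc{Descent}.

\emph{Hardness.} Take $Q,t^0,\theta$ from Proposition \ref{pro:qp}, and apply Subsection \ref{sub:one} with $\eta\le\delta/(20n^2)$. Set
$$X^0=\Psi(t^0),\qquad\lambda=\delta/2,\qquad\eps=\eta^3 .$$
Then $f(X^0)+\eps\le5n^2\eta\le\delta/4$. A solution $X$ of \textsc{Descent} has $\F_0(X)<2\lambda<f(0)$, so it has rank one. It follows that $f(X)\le f(X^0)+\eps\le\delta/4$, and hence $X\in\N$.

Put $t=\tau(X)$. On the box we have $|q_\eta-q|\le d^2\eta$ and $\|\Psi(t')-\Psi(t)\|_\infty=O(\eta\|t'-t\|_\infty)$. Dividing the inequalities of Lemma \ref{lem:embed}(i) by $2\eta^2$ gives
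\begin{align*}
q(t)&\le q(t^0)+3d^2\eta,\\
q(t')&\ge q(t)-3d^2\eta-O(n^2)\|t'-t\|_\infty^2\qquad\forall\,t'\in[0,1]^d.
\end{align*}
Replacing $t'$ by $t+\sqrt\eta\,(t'-t)$ shows that $t$ is an $O(n^2\sqrt\eta)$-KKT point of $q$. A sufficiently small $\eta$ of polynomial bit length makes both errors at most $\theta/2$. Proposition \ref{pro:qp} then yields a locally maximal cut.

A lifted stationary point with $\F(X)\le\F(X^0)$ has $\chi(X)=0$ and $\F_0(X)\le\F_0(X^0)$, by Proposition \ref{pro:link}. So the preceding estimates apply to it. The formula for $\tau$ makes sense for every matrix, and an entrywise error $\eps$ changes its value by at most $\eta^2$. This changes the two errors by $O(d^2\eta^2)$, which is at most $\theta/2$ for small $\eta$.
\end{proof}

\section{Universality at rank two}

At rank two, the entries of a matrix can carry out exact arithmetic. Encoding arithmetic by incidences is classical \cite{Mn88}, and it was used for exact matrix completion in \cite{Sh16}. We combine this idea with Lemma \ref{lem:embed}. This allows all entries to be observed, and it preserves stationary points and local minimizers.

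\subsection{Embedding a polynomial}

A \emph{circuit} is a sequence of operations $+,-,\times$ applied to variables, rational constants and earlier results.

\begin{theorem}\label{th:univ}
Given a circuit for a polynomial $p(t_1,\dots,t_d)$, one can compute in polynomial time a rational matrix $M$ and rational numbers $\lambda,\eta>0$ and $c_0$ with the following properties. There are $c_1>0$ and a rational map $\Psi$ from $[0,1]^d$ to the matrices of rank two such that:
\begin{itemize}
\item[(i)] $d$ specified entries of $\Psi(t)$ equal $1+\eta t_1,\dots,1+\eta t_d$, and
$$f(\Psi(t))=c_0+c_1p(t)<\lambda;$$
\item[(ii)] the stationary points with $\F_0<3\lambda$, and the lifted stationary points of \eqref{lc} with $\F<3\lambda$, are exactly the images of the KKT points of $p$;
\item[(iii)] the local minimizers of \eqref{l0}, or of \eqref{lc}, with value less than $3\lambda$ are exactly the images of the local minimizers of $p$ on $[0,1]^d$;
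\item[(iv)] the global minimizers of \eqref{l0}, of \eqref{lc}, and of \eqref{lr} with $r=2$ are exactly the images of the global minimizers of $p$ on $[0,1]^d$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1. A computation with numbers close to $1$.} Represent $t_a$ by the fraction $(\eta t_a)/\eta$, and a constant $k/l$ with $l>0$ by $(k\eta)/(l\eta)$. The integer multiples of $\eta$ are obtained by doubling, adding and subtracting. Carry out the circuit on numerators and denominators separately. All denominators are positive and independent of $t$. The final numerator is therefore $c\,p(t)$ with $c>0$, and it is computed from $\eta,\eta t_1,\dots,\eta t_d$ by $+,-,\times$ alone.

Now store each value $y$ as $1+y$. The three operations can be carried out using the number $1$ and the gates
$$\text{(G1)}\quad\alpha a+(1-\alpha)b\quad(\alpha=\tfrac12\text{ or }2),\qquad\qquad\text{(G2)}\quad\frac a{1+a-b}.$$
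Indeed, (G1) gives $a+b-b'=2\cdot\frac{a+b}2-b'$. Applying (G2) to $a$ and $a+1-b$ gives $a/b$, and hence also $ab=a/(1/b)$. For $a=1+y$ and $b=1+y'$, the stored sum, difference and product are $a+b-1$, $a+1-b$ and $(ab+1-a)+1-b$.

We obtain a computation of $z_*=1+c\,p(t)$ from the inputs $1$, $1+\eta$ and $1+\eta t_a$. Its length is polynomial and does not depend on $\eta$. At $\eta=0$, every number in it equals $1$.

\emph{Step 2. Row and column vectors.} We build a list of row vectors and column vectors in $\R^2$. The first two rows are $e_1,e_2$. Every later vector is determined by prescribing its inner products with two earlier vectors of the opposite kind, called its \emph{parents}. The first two columns are $e_1,e_2$. They, and all further constant vectors, have parents $e_1,e_2$.

A number $z$ is represented by the row $(z,z)$. The row of an input $z$ has the parents $e_1$ and $(1,-1)$, with products $z$ and $0$. The remaining vectors are listed below. The first two lines are used for every number $z$. The next four describe a gate with arguments $a,b$ and result $z$.
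\begin{center}
\begin{tabular}{lll}
\toprule
new vector&parents&products\\
\midrule
column $(1/z,0)$&$(z,z)$, $e_2$&$1$, $0$\\
column $(0,1/z)$&$(z,z)$, $e_1$&$1$, $0$\\
row $(a,b)$&$(1/a,0)$, $(0,1/b)$&$1$, $1$\\
column $v=(\alpha,1-\alpha)/z$, for (G1)&$(a,b)$, $(\alpha-1,\alpha)$&$1$, $0$\\
column $v=((1-b)/a,1)$, for (G2)&$(a,b)$, $e_2$&$1$, $1$\\
row $(z,z)$&$v$, $(1,-1)$&$1$, $0$\\
row $u_*=(\eta z_*,\eta z_*)$&$(1/z_*,0)$, $(1,-1)$&$\eta$, $0$\\
column $v_*=(\eta,0)$&$e_1$, $e_2$&$\eta$, $0$\\
\bottomrule
\end{tabular}
\end{center}
Let $Y(t)$ be the matrix of all row--column inner products, and let $Y_0$ be its value at $\eta=0$. Among the prescribed entries, $d$ \emph{variable} entries equal $1+\eta t_a$. The others do not depend on $t$, and we call them \emph{fixed}.

At $\eta=0$, all coordinates lie in $[-2,2]$, every pair of parents has determinant $\pm1$, and $u_*=v_*=0$. Each vector is thus an $O(1)$-Lipschitz function of its parents and products, in a neighborhood of absolute size of these values. Let $S$ be the number of vectors. By induction there is $\Lambda_0=2^{O(S)}\ge1$ with the following property. On the set of prescribed products within $1/\Lambda_0$ of their values at $\eta=0$, all vectors are uniquely determined, and they and their inner products are $\Lambda_0$-Lipschitz. In particular, $\|Y(t)-Y_0\|_\infty\le\Lambda_0\eta$ for $\eta\le1/\Lambda_0$.

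\emph{Step 3. The data matrix.} Duplicate every row and column:
$$\Psi(t)=\begin{pmatrix}Y(t)&Y(t)\\Y(t)&Y(t)\end{pmatrix},\qquad L=\begin{pmatrix}Y_0&Y_0\\Y_0&Y_0\end{pmatrix}.$$
On the four copies of a fixed entry, let $E_{ij}=0$ and let $M_{ij}$ be the prescribed product. On the four copies of the entry $(u_*,v_*)$, let $E_{ij}=1$. On the four copies of any other entry, let $E$ have the pattern $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. On a copy of a variable entry, put $M_{ij}=1$ if $E_{ij}=1$ and $M_{ij}=1+\eta$ if $E_{ij}=-1$. On all copies of entries that are not prescribed, put $M_{ij}=L_{ij}-\Lambda_0\eta E_{ij}$.

Then (A2) holds, and $\|M-L\|_\infty\le\Lambda_0\eta$. Assumption (A1) holds because the alternating signs cancel on duplicated vectors, and because $u_*$ and $v_*$ vanish at $\eta=0$. The same cancellation gives
$$h(t)=4\eta^2z_*-\langle E,M\rangle=c_0+c_1p(t),\qquad c_0=4\eta^2-\langle E,M\rangle,\quad c_1=4\eta^2c .$$

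\emph{Step 4. Verification of (A3).} Suppose that $\delta$ is at most a small absolute multiple of $1/\Lambda_0$. Let $X\in\N$ and $\Pi=\Pi(X)$. The factors of $X$ in the proof of Lemma \ref{lem:embed} assign a vector to each copy of each row and column. These vectors are within $O(\delta)$ of the values at $\eta=0$, and the first two rows are exactly $e_1,e_2$.

Every vector in the list shares fixed entries with two vectors whose determinant at $\eta=0$ is $\pm1$. For the first two rows, take the first two columns. For the row of a variable input $z$, take $(1/z,0)$ and $(1,-1)$. In all other cases, take the parents. In $X$, the two copies of a vector have the same inner products, up to $2\Pi$, with the first copies of these two partners. Hence the two copies agree up to $O(\Pi)$.

The four copies of a variable entry therefore agree up to $O(\Pi)$. Both signs of $E$ occur among them, so they lie within $O(\Pi)$ of $[1,1+\eta]$. If $x_a$ is the first copy of the $a$th variable entry, let $\tau_a(X)$ be the projection of $(x_a-1)/\eta$ onto $[0,1]$. The prescribed entries among the first copies then differ from those of $Y(\tau(X))$ by $O(\Pi)$. By Step 2, $\|X-\Psi(\tau(X))\|_\infty=O(\Lambda_0\Pi)$. This is (A3), with $\Lambda$ a large absolute multiple of $\Lambda_0$.

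\emph{Step 5. Choice of parameters.} Take
$$\delta=\frac{c_*}{mn\Lambda},\qquad\lambda=\frac\delta2,\qquad\eta=\frac{\lambda}{4mn\Lambda_0}.$$
These numbers have polynomial bit length. We have $\Psi(t)\in\N$ and $f(\Psi(t))\le2mn\Lambda_0\eta<\lambda$, which proves (i).

A matrix of rank at most two with $f(X)<\lambda$ lies in $\N$. A matrix of rank at most one has a singular leading $2\times2$ block, so $\|X-L\|_\infty\ge1/2$ and $f(X)>3\lambda$. Hence $\{\F_0<3\lambda\}\subseteq\N$. Also, the leading block of $\Psi(t)$ is the identity, so $\sigma_2(\Psi(t))\ge1>\nu$. Now (ii) and (iii) follow from Lemma \ref{lem:embed} and Proposition \ref{pro:link}. The global minimizers of the three models are local minimizers that lie in $\N$, and comparing their values by (i) gives (iv).
\end{proof}

\subsection{Complexity consequences}

\begin{cor}\label{cor:er}
The following statements hold.
\begin{itemize}
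\item[(i)] It is $\exists\R$-complete to decide whether the optimal value of \eqref{lr} with $r=2$ is at most a given rational number.
\item[(ii)] It is $\forall\R$-hard to decide whether a given rational matrix of rank two is a local minimizer of \eqref{l0}, of \eqref{lc}, or of \eqref{lr} with $r=2$.
\item[(iii)] It is $\exists\R$-hard to approximate, to a given entrywise accuracy, some local minimizer of \eqref{l0} or \eqref{lc} with value less than $3\lambda$. This holds even if a matrix of rank two with value less than $3\lambda$ is supplied.
\end{itemize}
\end{cor}
\begin{proof}
It is $\exists\R$-complete to decide whether a system of equations of the forms $z_i=1$, $z_i+z_j=z_l$ and $z_iz_j=1$ has a solution in $[1/2,2]^k$ \cite{AAM22}.

(i) Let $p$ be the sum of the squared residuals, after an affine change of variables to the unit box. By Theorem \ref{th:univ}, the optimal value is at most $c_0$ exactly when the system is solvable. Membership follows by writing $X=UV^T$ and introducing variables that bound $|X_{ij}-M_{ij}|$.

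(ii), (iii) Let $d=2k$ and $s=\sum_at_a$. Substitute $z_i=\frac12+\frac{3k}2t_i$, and add the equations $t_i+t_{k+i}=1/k$. Use powers of $s$ to turn each residual into a quadratic form, clear denominators, and sum the squares. This gives a nonnegative integer quartic form $P$. It has a zero on the simplex $\{t\ge0,\ s=1\}$ exactly when the system is solvable.

The values of $P$ at its KKT points on the simplex form a finite set, since a polynomial has finitely many critical values on the affine hull of each face. This set is defined by an existential formula of polynomial size and degree four. By quantifier elimination \cite[Theorem 14.16]{BPR06}, it is also defined by sign conditions on univariate integer polynomials of singly exponential degree and bit length. Each of its points is a root of a nonzero one of these polynomials. Cauchy's root bound therefore gives a polynomially bounded integer $N$ such that every nonzero value in the set exceeds $2^{-2^N}$. Define the form
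$$p(t)=(2s)^{2^N}P(t)-s^{2^N+4}.$$

If the system is not solvable, then $p(t)>0$ for all nonzero $t\ge0$. By homogeneity, $0$ is the unique local minimizer of $p$ on $[0,1]^d$.

If the system is solvable, then $p$ is negative along a ray, so $0$ is not a local minimizer. Suppose that $t\ne0$ is a local minimizer with $\|t\|_\infty<1$. The radial derivative vanishes at $t$, so $p(t)=0$. Then $t/s$ is a local minimizer of $P$ on the simplex with value $2^{-2^N}$, which is impossible. Hence every local minimizer has a coordinate equal to $1$.

By repeated squaring and doubling, $p$ has a circuit of polynomial size without constants. Since $p$ is homogeneous, we may evaluate this circuit directly at $\eta t$ in Step 1 of the proof of Theorem \ref{th:univ}, without passing to fractions. All gate values then equal $1$ at $t=0$, so $\Psi(0)$ can be computed in polynomial time. It has value less than $3\lambda$, and it is a local minimizer exactly when the system is not solvable. This proves (ii). An approximation with error at most $\eta/3$ to any local minimizer below the level $3\lambda$ shows whether one of its specified entries equals $1+\eta$. This decides solvability and proves (iii).
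\end{proof}

\end{document}
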